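# THE WORST-CASE COST OF MATCHING FROM OUTCOME RANKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many historical patients does prognostic matching need when only the order of their outcomes is kept? We work in the model of Anonymous (2027): a known finite class contains the prognostic score, scores are bounded by $B$ in noise units, and history covers both future arms. We measure how far the root mean squared error of the treatment effect on the treated exceeds the oracle matching discrepancy in a large future cohort. Under Gumbel noise, the existing guarantee for this excess has order $e^{2B}/\sqrt k$, where $k$ is the historical size divided by coverage and complexity factors. For fixed coverage, we show that the best worst-case excess has a threshold at $k=e^{B/2}$, up to powers of $B$. Beyond it, a new donor rule attains order $1/\sqrt k$ with no dependence on $B$, which numerical outcomes cannot improve. Nearest-score matching with a score from the class instead needs at least $e^{B}$ patients, up to powers of $B$. For any known log-concave noise law, fixed coverage and $k$ at least polynomial in $B$, the optimal excess is $(B-2\ell(k))_+ + O(\log B)$. Here $\ell(k)$ is the distance between the $1/k$ and $1-1/k$ noise quantiles. The lower bounds use two candidate scores and future arms without covariate overlap, which the model permits.

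## 1 INTRODUCTION

Outcome comparisons reveal the length of a prognosis gap only when noise sometimes reverses the order across it. If every patient in one group outranks every patient in another, the gap is known to be long, but it could be much longer. A matching procedure may nevertheless have to choose between donors on opposite sides of such gaps.

Anonymous (2027), henceforth *the source paper*, learns a score from historical control comparisons and matches a future cohort under a donor cap. Its bound for the average treatment effect on the treated (ATT) adds a score-error term to the discrepancy of oracle matching. For a finite class bounded by $B$ and Gumbel noise, that term becomes small after about $e^{4B}$ historical patients. Because $B$ is a signal-to-noise ratio, the requirement is most severe when prognosis is most informative.

How much of this requirement is real? We show that the correct exponent is $B/2$ when coverage and class complexity are fixed. Two barriers lie in between. Learning a calibrated score requires exponent at least $2B$. Matching to the nearest donors with a score from the class requires exponent at least $B$.

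Passing these barriers requires a different assignment. Treated patients who have no nearby donor can be split between donors above and below them, so that gaps of unknown length largely cancel. We show how to do this for every configuration of patients and every feasible cap. A three-type example shows that no estimator achieves a better exponent, even if it also uses all future outcomes. Both arguments extend to any known log-concave noise law.

### 1.1 Related work

The source paper is the closest precedent. We retain its cohorts, benchmark and inequality for adaptively selected donors. Prognostic scores and separate-sample fitting are due to Hansen (2008) and Aikens et al. (2020), and the error decomposition follows Abadie & Imbens (2006). Sävje (2022) shows that limited reuse can leave persistent bias. Cancelling signed discrepancies goes back to mean matching (Rubin, 1973). One step of our rule is penalized subset matching (Rosenbaum, 2012).

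Dependence on the score range is familiar in comparison models (Hajek et al., 2014; Shah et al., 2016). Bong & Rinaldo (2022) replace the full range by the largest gap among compared items. Exponential factors also occur in offline preference learning (Zhan et al., 2023), and Chen et al. (2025) avoid them through online exploration. Our history is passive, and our target is a difference of means.

Alovisetti et al. (2026) recover item order under log-concave noise. Lee et al. (2026) analyze pairwise losses that retain numerical differences. Filos-Ratsikas et al. (2025) approximate matching cost on a line from agents' rankings of distances, which outcome ranks do not supply. We use the established rank likelihood (Kalbfleisch & Prentice, 1973; Pettitt, 1982) and standard Hellinger and two-point arguments (Le Cam, 1973). Our contribution is the threshold for ATT error and the assignment that attains it.

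## 2 OUTCOME RANKS AND DONOR ASSIGNMENT

### 2.1 Cohorts and assumptions

History consists of $n$ independent controls with covariate law $P$. An independent future cohort has $N_1$ treated units $\mathcal T$ and $N_0$ controls $\mathcal C$, drawn independently from arm-specific laws. Write $m_a(x)=\mathbb E[Y(a)\mid X=x]$. The target is

$$\tau_X=\frac1{N_1}\sum_{i\in\mathcal T}\{m_1(X_i)-m_0(X_i)\}.$$

We keep the first four conditions of the source paper. **A1–A2:** consistency and future mean exchangeability hold; future conditional variances are at most $v$. **A3:** the future covariate laws have densities at most $\omega_1,\omega_0$ relative to $P$, and the reuse cap $r$ satisfies $rN_0\ge N_1$. **A4:** both cohorts share $m_0$.

We broaden its Gumbel condition. **A5′ (noise):** historical outcomes are $m_0(X)+s\epsilon$, where $s>0$ and $\epsilon$ is independent of $X$ with a known centered log-concave density. Its support has length greater than 3, possibly infinite; this only normalizes $s$. **A6 (class):** a known finite class $\mathcal G$ of functions bounded by $B\ge2$ contains $g_*$ with $m_0=sg_*+c$. Only score differences enter the analysis, so we do not require $\mathbb E_Pg_*=0$.

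For failure probability $\delta$, fix known numbers

$$C\ge \omega_1+\frac{rN_0}{N_1}\omega_0,\qquad d\ge\max\{3,\log(|\mathcal G|/\delta)\},\qquad\text{and put}\qquad k=\frac n{Cd}.$$

With $F$ the distribution function of $\epsilon$, define the *noise range*

$$\ell(\nu)=F^{-1}(1-1/\nu)-F^{-1}(1/\nu),\qquad \nu\ge2.$$

Throughout, $K$ denotes a constant that depends only on $F$ and may change between occurrences.

### 2.2 Information access and excess error

Replace each future control by $r$ identical *slots*. A capped donor map $J$ is an injection from $\mathcal T$ into the slots. For a function $f$, let

$$z(f,J)=\big(f(X_{J(i)})-f(X_i)\big)_{i\in\mathcal T},\qquad b(f,J)=\frac1{N_1}\sum_i z_i(f,J),\qquad w_p(f)=\min_J\|z(f,J)\|_p.$$

Norms on $\mathbb R^{\mathcal T}$ use averages. The oracle discrepancy of the source paper is $A_r=\mathbb E\,w_2(m_0)^2$. Let $H$ be the historical record. If $J$ does not use future outcomes, the matching estimate $\widehat\tau=N_1^{-1}\sum_i(Y_i-Y_{J(i)})$ satisfies

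$$\mathbb E[(\widehat\tau-\tau_X)^2\mid H]\le \mathbb E[b(m_0,J)^2\mid H]+\frac{v(1+r)}{N_1}.\tag{1}$$

Indeed, residuals are independent and the squared reuse counts sum to at most $rN_1$.

An estimator is *rank-supervised* if it sees history only through the covariates and all pairwise outcome comparisons. It may use all future data and need not be a matching estimator. Its *excess* is

$$\limsup_{N_1\to\infty}\ \frac{\sqrt{\mathbb E[(\widehat\tau-\tau_X)^2\mid H]}-\sqrt{A_r}}{s},$$

with the future laws, $r$ and $N_0/N_1$ fixed.

Let $\mathcal E=\mathcal E(n,B,C,d)$ be the infimum of all $\Delta\ge0$ with the following property. For every $(\mathcal G,\delta)$ allowed above, some rank-supervised estimator has excess at most $\Delta$ with historical probability at least $1-\delta$, in every model of Section 2.1.

The source paper uses *nearest-score matching*, which minimizes $\|z(\widehat g,J)\|_2$. Its Theorem 1 bounds the excess by

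$$2\sqrt{2C\operatorname{Var}_P(\widehat g-g_*)}.\tag{2}$$

Its finite-class guarantee, under Gumbel noise, bounds (2) by a quantity of order $e^{2B}/\sqrt k$.

### 2.3 Rank learner

Let $p_g(\pi\mid X_{1:n})$ be the probability that $g(X_i)+\epsilon_i$, $i\le n$, have ranking $\pi$. We choose $\widehat g\in\mathcal G$ to maximize the probability of the observed ranking. Under Gumbel noise this is the Plackett–Luce likelihood. The fit requires neither $s$ nor $c$, and strictly increasing transformations of historical outcomes do not affect it.

### 2.4 Split assignment

Suppose treated units have positions $t_1\le\dots\le t_N$ on a line and slots have positions $y_1\le\dots\le y_M$, where $N=N_1$ and $M=rN_0$. Given a caliper $L>0$, the *split assignment* has three steps.

1. **Remove forced displacement.** Replace $t_i$ by its nearest point $\tilde t_i$ in $[y_i,\,y_{M-N+i}]$.
2. **Match within the caliper.** Find a partial matching of the $\tilde t_i$ to slots that minimizes total absolute distance plus $L$ for each unmatched treated unit.
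3. **Split the remainder.** If $q$ treated units remain, give the lower $\lfloor q/2\rfloor$ the lowest unused slots. Give the others the highest unused slots. Preserve order in both groups.

All ties are broken by a fixed rule. Our estimator applies this assignment to a trimmed version of $\widehat g$. Beyond the threshold, it uses a refinement given in Appendix A.4.

## 3 FROM NOISE RANGE TO MATCHING ERROR

### 3.1 Limits of rank supervision

**Theorem 1** (Lower bounds). *Let $C\ge9$, $d\ge3$, $k\ge1$, $\delta=2e^{-d}$ and $L_0=\ell(8n/d)$. For each statement below there are two models satisfying Section 2.1, with a common class of size two. For every procedure of the stated kind, the conclusion holds with historical probability greater than $\delta$ in at least one of them.*

*(a) If $L_0<B$, a rank-supervised estimator has excess at least $B-2L_0$.*

*(b) If $L_0<B$, nearest-score matching with any $\widehat g\in\mathcal G$ selected from historical covariates and ranks has excess at least $2B-2L_0$.*

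*(c) If $L_0<2B$, any score computed from historical covariates and ranks has $C\operatorname{Var}_P(\widehat g-g_*)\ge(2B-L_0)^2/2$.*

*(d) If $F$ has finite Fisher information for location, any estimator has excess at least $1/(K\sqrt k)$, even with numerical historical outcomes.*

For (a) and (b), future controls have scores $-B$ and $B$. The treated score is either $-B+L_0$ or $B-L_0$. Historical noise crosses neither gap with appreciable probability, so the ranking does not reveal which controls are nearer. The oracle discrepancy is $L_0$, while the wrong choice costs $2B-L_0$. Using both sides equally costs $B-L_0$.

**Proposition 1** (Numerical outcomes). *Under Section 2.1, suppose historical outcomes are observed and $s,c$ are known. Maximum likelihood followed by nearest-score matching has excess at most $KB/\sqrt k$ with probability at least $1-\delta$.*

Theorem 1 also holds with $s,c$ known. Its exponential requirements are therefore due to discarding magnitudes.

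### 3.2 Cancelling gaps of unknown length

Write $[x]_\lambda$ for the projection of $x$ onto $[-\lambda,\lambda]$. In the next statement, $u$ gives the positions used for matching and $\psi\circ u$ plays the role of true prognosis.

**Proposition 2** (Bias of the split assignment). *Let $0<L\le R/2$ and $0\le\eta<1$. Suppose $\psi$ is nondecreasing, $|\psi|\le R/2$, and all positions $t,t'$ satisfy*

$$\big|[\psi(t)-\psi(t')]_{L+1}-[t-t']_{L+1}\big|\le\eta.\tag{3}$$

*Then the split assignment $J$, which does not depend on $\psi$, satisfies*

$$|b(\psi\circ u,J)|\le w_1(\psi\circ u)+(R/2-2L)_++2\eta+R/N_1.$$

*If $R\ge8$ and $L=R/4+1$, there is also a number $\widehat b$, not depending on $\psi$, with*

$$|b(\psi\circ u,J)-\widehat b|\le(1-1/R)\,w_1(\psi\circ u)+3\eta+R/N_1.$$

Step 1 removes displacement that the oracle must also pay. It thereby guarantees enough unused slots on both sides for Step 3. Each downward gap in Step 3 can then be coupled with a non-overlapping upward gap. When $\eta=0$, both have length at least $L$ and their sum is at most $R$. They cancel to within $R-2L$, while Step 2 charges $2L$ for the two patients. The cancellation thus suffices once $L\ge R/4$.

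### 3.3 The attainable error

**Theorem 2** (Upper bound). *There is a constant $K$, depending only on $F$, with the following property. Assume Section 2.1, let $0<h\le1$, and suppose $k'=k(h/B)^K\ge2$. There is a capped donor rule, using only historical covariates, historical ranks and future covariates, such that with historical probability at least $1-\delta$,*

$$\mathbb E[(\widehat\tau-\tau_X)^2\mid H]\le\left(\sqrt{A_r}+s\Delta+\frac{Ks(B+r)}{N_1}\right)^2+\frac{v(1+r)}{N_1},$$

*where*

$$\Delta=\big(B-2\ell(k')+11h\big)_++\frac K{\sqrt k}.$$

*One historical event serves for all future designs allowed by $C$.*

The proof does not calibrate $\widehat g$ globally, which Theorem 1(c) rules out at these sample sizes. It shows that $g_*$ is close to an increasing transformation of $\widehat g$. Among well-populated score levels, this transformation preserves gaps up to length about $\ell(k')$. Proposition 2 handles longer gaps.

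**Corollary 1** (Optimal worst-case excess). *Let $C\ge9$ and $d\ge3$.*

*(a) For every noise law in A5′ and $k\ge B^K$,*

$$\big|\mathcal E-(B-2\ell(k))_+\big|\le K\log(BC).$$

*(b) For centered standard Gumbel, logistic or Gaussian noise, let $k_*$ solve $2\ell(k_*)=B$. Then*

$$\mathcal E\ge\frac1B\quad\text{if }1\le k\le\frac{k_*}{24C},\qquad\qquad \frac1{K\sqrt k}\le\mathcal E\le\frac K{\sqrt k}\quad\text{if }k\ge B^Kk_*.$$

*(c) If the noise support has finite length $W$, then $\mathcal E\to(B-2W)_+$ as $n\to\infty$ with $B,C,d$ fixed.*

## 4 EXAMPLES

### 4.1 Gumbel noise

Here $\ell(\nu)=\log\nu+\log\log\nu+O(1/\nu)$. For fixed $C$ and $k=e^{\alpha B}$ with $\alpha>0$, Corollary 1 gives

$$\mathcal E/B\to(1-2\alpha)_+\qquad\text{as }B\to\infty.$$

Table 1 compares the resulting sample sizes.

**Table 1:** Historical size for a worst-case excess guarantee of at most 1 under Gumbel noise. $C\ge9$ and $d$ are fixed. Exponential entries omit powers of $B$.

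| Procedure or analysis | Size | Status |
|---|---|---|
| Guarantee in the source paper | $e^{4B}$ | Sufficient |
| Any rank-learned score inserted in (2) | $e^{2B}$ | Necessary |
| Nearest-score matching, $\widehat g\in\mathcal G$ | $e^{B}$ | Necessary |
| Best rank-supervised estimator | $e^{B/2}$ | Necessary and sufficient |
| Numerical outcomes, known $s,c$ | $B^2$ | Sufficient |

Reducing noise can make the problem harder. Fix prognosis in $[-1,1]$ by taking $s=1/B$, and let $\log n=o(B)$. In the example of Theorem 1(a), the limiting $A_r$ tends to zero. Yet the lower bound on root mean squared error tends to one.

### 4.2 Other noise laws

Heavier tails cross longer gaps, so they lower the threshold (Table 2).

**Table 2:** Noise range and threshold in Corollary 1.

| Noise | $\ell(\nu)$ | Order of $k_*$ |
|---|---|---|
| Logistic | $2\log(\nu-1)$ | $e^{B/4}$ |
| Gumbel | $\log\nu+\log\log\nu+O(1/\nu)$ | $e^{B/2}/B$ |
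| Gaussian | $2\Phi^{-1}(1-1/\nu)$ | $Be^{B^2/32}$ |
| Uniform, width $W$ | $W(1-2/\nu)$ | None if $B\ge2W$ |

For bounded noise, the optimal excess vanishes exactly when the score range $2B$ is at most four times the noise width.

## 5 DISCUSSION

In this model, ranks need to resolve only a quarter of the prognosis range. Longer gaps can be cancelled by the choice of donors. Nearest-score matching with a score from the class needs to resolve half the range, and score calibration needs all of it.

The results are worst-case statements. Our examples exploit the fact that A3 requires no overlap between the future arms, and they need not apply under stronger overlap. They use $|\mathcal G|=2$ and $\delta=2e^{-d}$, so they do not show that $\log|\mathcal G|$ is necessary at fixed $\delta$. The threshold is located only up to a factor $C$ and unoptimized powers of $B$. We do not claim that the two intermediate requirements in Table 1 are sufficient. Finally, the upper bound needs a finite realizable class and a known noise law, and we make no running-time claim for the complete rule.

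## AI-USE STATEMENT

An AI system produced this text and its proofs. They have not had independent human review. The paper reports no experiments.

## A PROOFS

We write $N=N_1$. The *affinity* of two laws is $\int\sqrt{dQ\,dQ'}$. It multiplies over independent observations and cannot decrease when the data are replaced by a statistic. It is at most $1-\mathrm{TV}^2/2$, and $1-\mathrm{TV}$ is at least half its square.

### A.1 Lower bounds

Use three covariate values $x_-,x_0,x_+$. Give $x_0$ historical mass $3/C$ and divide the rest equally. All future treated units have covariate $x_0$. Future controls are uniform on $\{x_-,x_+\}$, and $rN_0=4N_1$. Then $\omega_1=C/3$ and $\omega_0\le3/2$, so $\omega_1+4\omega_0\le C$. Take $c=0$ and the same $s$ in both models.

In both models, future treated outcomes have the same law with mean zero, and control residuals have the same law. With probability tending to one as $N\to\infty$, each control type supplies at least $N$ slots.

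**Coupling.** Use the same historical covariates and noise in both models. Let $\Omega$ be the event that all $n$ noise values lie strictly between the quantiles defining $L_0$. Then

$$\mathbb P(\Omega)=\Big(1-\frac d{4n}\Big)^n\ge e^{-d/2}>4e^{-d}=2\delta.$$

In (a)–(c), both scores order the types identically, and distinct score values differ by at least $L_0$. On $\Omega$, patients are ordered first by score and then by noise, so the two historical records coincide. It therefore suffices to show that every fixed record gives the stated conclusion in at least one model. The two failure probabilities then sum to more than $2\delta$.

**Part (a).** On $(x_-,x_0,x_+)$, let

$$g_\pm=\big(-B,\ \pm(B-L_0),\ B\big).$$

The future data have the same law in both models, while the targets differ by $2s(B-L_0)$. By the triangle inequality, the two conditional root mean squared errors sum to at least this difference. One has limit superior at least $s(B-L_0)$. In both models $A_r\to s^2L_0^2$, which gives the claim.

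**Part (b).** Use the same models. Whichever score is selected is wrong in one model. In that model, with future probability tending to one, every treated unit is assigned to the type at true score distance $2B-L_0$. The excess is at least $2B-2L_0$.

**Part (c).** Let both scores equal $-B$ at $x_\pm$, and let their values at $x_0$ be $-B+L_0$ and $B$. Their difference has $P$-variance at least $(2/C)(2B-L_0)^2$. Any fitted score has error variance at least one quarter of this in one model.

**Part (d).** Let $I$ be the Fisher information, $t^2=1/(24k\max\{I,1\})$ and $g_\pm=(-t,\pm t,t)$. Now $A_r\to0$, and the argument for (a) gives excess at least $t$ in one model for every record.

A location shift by $2t$ has affinity at least $1-It^2/2$. The complete numerical histories thus have affinity at least

$$\Big(1-\frac{3It^2}{2C}\Big)^n\ge e^{-3nIt^2/C}\ge e^{-d/8}.$$

They can be coupled to agree with probability at least $e^{-d/4}/2>2\delta$. This completes the proof of Theorem 1. ∎

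### A.2 What the rank likelihood determines

We use two facts from Bobkov (1999, Section 4). If $Z$ has a log-concave density and distribution function $G$, then almost everywhere

$$G'\ge\frac{\min(G,1-G)}{\sqrt{3\operatorname{Var}Z}}.\tag{4}$$

Moreover, $\operatorname{Var}\varphi(Z)\le12\operatorname{Var}(Z)\,\mathbb E\varphi'(Z)^2$ for Lipschitz $\varphi$.

For independent noise variables, let $F_j$ be the distribution function of

$$Z_j=\max_{i\le j}\epsilon_i'-\min_{i\le j}\epsilon_i.$$

Maxima and minima of iid log-concave variables are log-concave, as are independent sums. Tensorizing the variance inequality gives $\operatorname{Var}Z_j\le24\operatorname{Var}\epsilon$. Hence $F_j'\ge\min(F_j,1-F_j)/K$, uniformly in $j$.

**Lemma 1** (Extremes resolve gaps). *For $\nu\ge2$, $0\le y\le\ell(\nu)$ and $0<\xi\le1$, some integer $j\le4\nu$ has $F_j(y+\xi)-F_j(y)\ge\xi/K$.*

*Proof.* Symmetry gives $F_1(y)\ge1/2$. For $j\ge2\nu$,

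$$\mathbb P\{Z_j>\ell(\nu)\}\ge(1-e^{-2})^2>1/2.$$

Let $j$ be the first power of two with $F_j(y)\le1/2$. Then $j\le4\nu$.

The event $\{Z_{2i}\le y\}$ is an intersection of four events of probability $F_i(y)$, all increasing in $(\epsilon,-\epsilon')$. Increasing events of independent variables are positively correlated (Harris, 1960). Thus $F_{2i}(y)\ge F_i(y)^4$, and $F_j(y)\ge1/16$. On $[y,y+\xi]$, either $F_j$ reaches $3/4$ or its derivative stays above $1/K$. ∎

Let $\alpha(g)$ be the affinity between the laws of the historical covariates and ranking under $g$ and $g_*$. Call $g$ *plausible* if $\alpha(g)\ge e^{-2d}$. Markov's inequality for $\sqrt{p_g/p_{g_*}}$ gives $\mathbb P(\widehat g=g)\le\alpha(g)$. Consequently,

$$\mathbb P(\widehat g\text{ is not plausible})\le|\mathcal G|e^{-2d}\le\delta/2.\tag{5}$$

Plausibility is a deterministic property. We may bound $\alpha(g)$ using any statistic of the ranking, including one chosen with knowledge of $g$, $g_*$ and $P$.

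**Lemma 2** (Plausible scores). *Let $g$ be plausible.*

*(i) Suppose the finitely many sets $V_j$ are disjoint, $nP(V_j)\ge3$, and $g$ varies by at most 2 on each. There are constants $\gamma_j$ with*

$$\sum_j\mathbb E_P\big[\min\{1,(g_*-g-\gamma_j)^2\};V_j\big]\le Kd/n.$$

*(ii) Let $\nu\ge2$ and $0<\xi\le1$. Suppose $S,S'$ are disjoint and have masses at least $K_1\nu d/(n\xi^2)$, where $K_1$ is a sufficiently large constant depending on $F$. Suppose $g$ and $g_*$ vary by at most $3\xi$ on each set. Then, for $x\in S$ and $x'\in S'$,*

$$\big|[g(x)-g(x')]_{\ell(\nu)}-[g_*(x)-g_*(x')]_{\ell(\nu)}\big|\le26\xi.$$

*Proof.* (i) Pair the $n_j$ patients in $V_j$ in index order, and retain only the comparisons within pairs. Let $1-H_j$ be the mean affinity of one comparison when both covariates are drawn from $P(\cdot\mid V_j)$. Disjoint pairs are independent given the set memberships. The multinomial generating function and $1-e^{-x/2}\ge x/3$ on $[0,1]$ give

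$$\alpha(g)\le\mathbb E\,e^{-\sum_jH_j(n_j-1)/2}\le e^{\sum_jH_j\{1/2-nP(V_j)/3\}}\le e^{-n\sum_jP(V_j)H_j/6}.$$

Thus $\sum_jP(V_j)H_j\le12d/n$.

By A5′, the density of $Z_1$ is bounded below on $[-3,3]$. Hence $|F_1(y)-F_1(y')|\ge\min(1,|y-y'|)/K$ whenever $|y|\le2$. Writing $\varphi=g_*-g$, we obtain

$$KH_j\ge\mathbb E\big[\min\{1,(\varphi(X)-\varphi(X'))^2\}\mid X,X'\in V_j\big].$$

Fix $X'$ at a value no worse than average and put $\gamma_j=\varphi(X')$.

(ii) Suppose the conclusion fails. The interval between the two clipped differences contains a subinterval of length $13\xi$ on one side of zero. Exchanging $S,S'$ if necessary, write it as $[y-6\xi,\,y+7\xi]\subset[0,\ell(\nu)]$. Then all differences between $S$ and $S'$ are at most $y$ under one score and at least $y+\xi$ under the other.

Take $j$ from Lemma 1. In a group containing $j$ patients from each set, record whether everyone from $S$ outranks everyone from $S'$. This has probability at most $F_j(y)$ under one score and at least $F_j(y+\xi)$ under the other. Its affinity is at most $1-\xi^2/K$.

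Put $p=\min\{P(S),P(S')\}$. Except with probability $2e^{-np/8}$, each set contains at least $np/2$ patients, so $\lfloor np/(8\nu)\rfloor$ disjoint groups are available. Therefore

$$\alpha(g)\le2e^{-np/8}+\exp\{-\xi^2\lfloor np/(8\nu)\rfloor/K\}<e^{-2d}$$

for large $K_1$, a contradiction. ∎

**Proof of Proposition 1.** Applying (4) to $F$ near its median shows that a location shift by $y$ has total variation at least $\min(1,|y|)/K$. One numerical observation therefore has affinity at most $1-\mathbb E_P(g-g_*)^2/(KB^2)$. The argument for (5) gives $\mathbb E_P(\widehat g-g_*)^2\le KB^2d/n$ with probability at least $1-\delta$. Insert this in (2), whose proof does not use the historical noise law. ∎

### A.3 Local calibration

We now measure scores in units of $h$. Fix $k_0\ge2$ with $\ell(k_0)>3$, and let $K_0$ be a sufficiently large constant depending on $F$. Put

$$f=\widehat g/h,\qquad f_*=g_*/h,\qquad R=2B/h+4,\qquad\eta=R^{-11},$$

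$$\bar k=k_0k',\qquad n_0=K_0R^{35}d,\qquad L=\min\{R/4+1,\ \ell(\bar k)/h-3\}.$$

Note that $R\ge8$, $1/h\le R\le(B/h)^3$ and $0<L\le R/2$. Since $B/h\ge2$, we can choose the exponent in Theorem 2 so large that $k'\ge2$ implies

$$k\ge R^{100},\qquad \frac{2CR\bar kn_0}{n}=2K_0k_0R^{36}(h/B)^K\le R^{-40}.\tag{6}$$

At most $R$ of the bins $I_j=\{x:j\le f(x)<j+1\}$ are nonempty. Call a bin *retained* if it contains at least $n_0$ historical patients, and *heavy* if it contains at least $\bar kn_0$. Let $U$ and $U'$ be the unions of the intervals $[j,j+1]$ over retained and heavy bins, respectively. Let $u(x)$ and $u'(x)$ be nearest points to $f(x)$ in these sets. All these objects are observable. If $U'$ is empty, the donor rule is arbitrary.

Call $\psi:U\to[-R/2,R/2]$ *admissible* if (3) holds on $U'$ and

$$\big|[\psi(t)-\psi(t')]_1-[t-t']_1\big|\le\eta\min(1,|t-t'|),\qquad t,t'\in U.\tag{7}$$

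Such a function is increasing, and

$$(1-\eta)\min(1,|t-t'|)\le|\psi(t)-\psi(t')|\le2R\min(1,|t-t'|).\tag{8}$$

**Lemma 3** (An admissible transformation). *With probability at least $1-\delta$, the following hold. Non-retained bins have total mass at most $2Rn_0/n$. Non-heavy bins have total mass at most $R^{-40}/C$. Some admissible $\psi$ satisfies*

$$\mathbb E_P\big[\min\{1,h^2(f_*-\psi\circ u)^2\};\ \text{retained bins}\big]\le Kd/n.\tag{9}$$

*Proof.* For a threshold $t\in\{n_0,\bar kn_0\}$, Chernoff's inequalities show that a fixed bin of mass below $t/(2n)$ reaches count $t$ with probability at most $e^{-t/6}$. A bin of mass above $2t/n$ fails to reach it with at most the same probability. A union bound over both thresholds and the bins of every $g\in\mathcal G$ costs at most $2R|\mathcal G|e^{-n_0/6}\le\delta/2$.

Exclude these events and the event in (5). The two mass claims follow, using (6). In particular, $U'$ is nonempty. Retained bins have mass at least $n_0/(2n)$, and heavy bins have mass at least $\bar kn_0/(2n)$.

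**Construction.** Consider the windows $V_j=I_{j-1}\cup I_j$ that contain a retained bin. Apply Lemma 2(i) separately to even and odd $j$, and rescale the constants. This gives

$$\sum_j\mathbb E_P\big[\min\{1,h^2(f_*-f-\gamma_j)^2\};V_j\big]\le Kd/n.\tag{10}$$

On each retained interval $[j,j+1]$, let $\phi$ interpolate linearly between $\gamma_j$ and $\gamma_{j+1}$. Set $\psi(t)=t+\phi(t)$. On $I_j$, the error $|f_*-\psi\circ u|$ is at most the larger of $|f_*-f-\gamma_j|$ and $|f_*-f-\gamma_{j+1}|$. Thus (10) implies (9).

**Nearby intervals.** Put $\xi=\eta/28$. Call a point of a retained bin $I_j$ *typical* if $f_*-f$ is within $\xi$ of both $\gamma_j$ and $\gamma_{j+1}$ there. By (10), the other points have mass at most $Kd/(nh^2\xi^2)\le P(I_j)/2$, for large $K_0$. Typical points therefore exist, so

$$|\gamma_{j+1}-\gamma_j|\le2\xi,\qquad|\psi|\le B/h+1+\xi\le R/2.$$

If $t,t'$ lie in the same or adjacent retained intervals, then $|\phi(t)-\phi(t')|\le4\xi\min(1,|t-t'|)$. This proves (3) and (7) for such pairs.

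**Other intervals.** Divide $[j,j+1)$ into at most $2/\xi$ intervals of length at most $\xi$. One of them yields a set $S_j\subset I_j$ of typical points with $P(S_j)\ge\xi P(I_j)/4$. Both $f$ and $f_*$ vary by at most $3\xi$ on $S_j$.

Since $h^{-2}\xi^{-3}\le28^3R^{35}$, these sets meet the mass condition of Lemma 2(ii), with $h\xi$ in place of $\xi$, when $K_0$ is large. We may take $\nu=k_0$ for two retained bins and $\nu=\bar k$ for two heavy bins.

Choose $x\in S_j$ and $x'\in S_{j'}$. Write $D=f(x)-f(x')$ and $D_*=f_*(x)-f_*(x')$. Further clipping is a contraction, so

$$|[D]_{\lambda+2}-[D_*]_{\lambda+2}|\le26\xi,$$

where $\lambda=1$ for retained bins and $\lambda=L+1$ for heavy bins.

For $t\in[j,j+1]$ and $t'\in[j',j'+1]$, write $t-t'=D+y$ with $|y|\le2$. Typicality puts $\psi(t)-\psi(t')$ within $2\xi$ of $D_*+y$. Since $[D+y]_\lambda=[[D]_{\lambda+2}+y]_\lambda$, and likewise for $D_*$,

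$$\big|[\psi(t)-\psi(t')]_\lambda-[t-t']_\lambda\big|\le28\xi=\eta.$$

This proves (3). It also proves (7), because nonadjacent intervals have $|t-t'|\ge1$. ∎

### A.4 Split assignment and its refinement

**Proof of Proposition 2.** Let $NV$ be the minimum in Step 2, and put

$$V_0=\frac1N\sum_i|\psi(\tilde t_i)-\psi(t_i)|.$$

**The oracle cost.** Some assignment attaining $w_1(\psi\circ u)$ preserves order. It sends unit $i$ to a slot $j_i$ with $i\le j_i\le M-N+i$. Hence $\tilde t_i$ lies between $t_i$ and $y_{j_i}$. Monotonicity and (3) give

$$w_1(\psi\circ u)\ge V_0+\frac1N\sum_i\min(L,|y_{j_i}-\tilde t_i|)-\eta\ge V_0+V-\eta.\tag{11}$$

**Slots remain on both sides.** Let $x$ be the adjusted position of an unmatched treated unit. Since $y_i\le\tilde t_i$ for all $i$, the half-line $(-\infty,x]$ contains at least as many slots as adjusted treated positions. No slot in this half-line is matched to a position above $x$, because substituting the unmatched unit would lower the cost. The half-line therefore contains at least as many unused slots as unmatched treated units.

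It follows that the $i$th lowest unused slot lies at or below the $i$th lowest unmatched position. The symmetric argument applies from above. Thus Step 3 sends the lower group downward and the upper group upward. All these distances are at least $L$, since otherwise Step 2 could add a pair and improve.

**Cancellation.** Couple each downward pair with an upward pair. Their intervals have disjoint interiors. Their lengths after applying $\psi$ are each at least $L-\eta$ and sum to at most $R$. Their signed sum thus has magnitude at most $R-2L+2\eta$. At most one pair is left over. With $\theta=q/N$, Step 3 contributes at most

$$\theta(R/2-L+\eta)+R/N\tag{12}$$

in absolute value to the bias.

Pairs matched in Step 2 have distance at most $L$, so (3) determines their signed gaps under $\psi$ to within $\eta$. Their distances sum to $N(V-\theta L)$. Adding the three steps gives

$$|b(\psi\circ u,J)|\le V_0+V+\theta(R/2-2L)+\eta+R/N.$$

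Together with (11), this proves the first claim.

For the second, let $N\widehat b$ be $\sum_i[\tilde t_i-t_i]_L$ plus the sum of the signed distances matched in Step 2. Since $L\ge R/4$, clipping at $L$ removes at most three quarters of any gap under $\psi$. Step 1 therefore contributes error at most $3V_0/4+\eta$, and Step 2 contributes at most $(1-\theta)\eta$. In (12), $\theta(R/2-L)=\theta(L-2)\le(1-2/L)V$. Hence

$$|b(\psi\circ u,J)-\widehat b|\le(1-1/R)(V_0+V)+2\eta+R/N.$$

Apply (11) again. ∎

Beyond the threshold, we must remove the remaining multiple of $\eta$. We use a norm that charges little for large errors on very small sets:

$$\|z\|_*=\inf_{z=z'+z''}\{\|z'\|_2+R^6\|z''\|_1\},\qquad w_*(\cdot)=\min_J\|z(\cdot,J)\|_*.$$

It is monotone in the absolute values of the coordinates, and $\|z\|_1\le\|z\|_*\le\|z\|_2$. If $E$ contains a fraction $\theta$ of the treated units, any decomposition of $\mathbf 1_E$ satisfies $\theta\le\sqrt\theta\|z'\|_2+\|z''\|_1$. Therefore

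$$\|\mathbf 1_E\|_*\ge\min(\sqrt\theta,R^6\theta).\tag{13}$$

For a covariate set $Q$, let $\beta(Q)$ be the number of treated units and slots in $Q$, divided by $N$. Let $Q_1$ be the union of the non-heavy bins. Outside $Q_1$ we have $u=u'$. Thus, for every $J$ and admissible $\psi$,

$$\|z(\psi\circ u,J)-z(\psi\circ u',J)\|_1\le R\beta(Q_1).\tag{14}$$

**Lemma 4** (Refinement). *Suppose $L=R/4+1$ and $\beta(Q_1)\le R^{-12}$. There is an assignment $J$, determined by the positions $u,u'$, such that every admissible $\psi$ satisfies*

$$|b(\psi\circ u,J)|\le w_*(\psi\circ u)+2R/N.$$

*Proof.* Put $a=\min_J\|[z(u,J)]_1\|_*$, with coordinatewise clipping, and $w=w_*(\psi\circ u)$. The number $a$ is observable, and (8) gives $w\ge(1-\eta)a\ge a/2$. We first construct $J_0$ and $\widehat b$, independently of $\psi$, such that $b_0=b(\psi\circ u,J_0)$ satisfies

$$|b_0|\le w+\frac a{16R^2}+\frac RN,\qquad|b_0-\widehat b|\le w-\frac a{4R}+\frac RN.\tag{15}$$

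We use $5R^{-5}\le1/(16R^2)$ in both cases below.

**Case $a>R^{-6}$.** Apply Proposition 2 to $u'$. By (14) and $w_1\le w_*$,

$$|b_0|\le w+4\eta+R/N,\qquad|b_0-\widehat b|\le(1-1/R)w+5\eta+R/N.$$

Since $5\eta\le5R^{-5}a$, these inequalities imply (15).

**Case $a\le R^{-6}$.** Let $J_0$ attain $a$, and let $\widehat b$ be the mean of $[z(u,J_0)]_1$. Let $\theta$ be the fraction of its gaps with magnitude at least $1/2$. By (13), $\min(\sqrt\theta,R^6\theta)\le2a$, so $\theta\le4aR^{-6}$. By (7), every other gap has magnitude below 1 after applying $\psi$. Hence

$$|b_0-\widehat b|\le\eta a+R\theta\le(\eta+4R^{-5})a.$$

Also $|\widehat b|\le a\le w+\eta a$. These inequalities imply (15).

**Correction.** Suppose $\widehat b\ge0$; the other case is symmetric. Then

$$-w+\frac a{4R}-\frac RN\le b_0\le w+\frac a{16R^2}+\frac RN.$$

Fix a set of $N$ lowest slots according to $u$. Repeatedly replace a used slot outside this set by an unused slot inside it. Give each replacement credit $\min(1,D)/N$, where $D$ is the decrease in position. Stop when total credit reaches $a/(8R^2)$ or all the lowest slots are used.

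By (8), each replacement lowers the bias by between $1/2$ and $2R$ times its credit, and by at most $R/N$. The total decrease is therefore at most $a/(4R)+R/N$. The final bias is at least $-w-2R/N$.

If the credit target is reached, the decrease is at least $a/(16R^2)$, so the final bias is at most $w+R/N$. Otherwise the assignment minimizes signed bias. Its bias is then at most that of an assignment attaining $w$, and hence at most $w$. ∎

### A.5 Transfer to ATT error

**The rule.** If $L=R/4+1$ and $\beta(Q_1)\le R^{-12}$, use Lemma 4. Otherwise use the split assignment on $u'$.

Fix a history on which Lemma 3 holds, with its function $\psi$. Write $\|\cdot\|_{\rm fut}$ for the $L^2$ norm over the future cohort. For any fixed $Q$, the variable $\beta(Q)$ is a sum of independent terms in $[0,r/N]$. Its mean is at most $\mu=CP(Q)$ and its variance is at most $\mu r/N$. Thus, for $D\ge1$,

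$$D\|\beta(Q)\|_{\rm fut}\le D\mu+D\sqrt{\mu r/N}\le2D^2\mu+r/N.\tag{16}$$

**Bias under the transformed score.** We claim that $|b(\psi\circ u,J)|\le w_*(\psi\circ u)+\Gamma$, where

$$h\|\Gamma\|_{\rm fut}\le(B-2\ell(k')+11h)_++K(B+r)/N.\tag{17}$$

First suppose $L<R/4+1$, which means $2\ell(\bar k)<B+10h$. Proposition 2 and (14) allow

$$\Gamma=(R/2-2L)_++2\eta+2R\beta(Q_1)+R/N.$$

Use (16), $CP(Q_1)\le R^{-40}$ and $2\eta+8R^{-38}\le1$. Apart from terms of order $(B+r)/N$, the quantity $h\|\Gamma\|_{\rm fut}$ is at most

$$(B-2\ell(\bar k)+8h)_++h\le B-2\ell(\bar k)+11h.$$

Since $\bar k\ge k'$, this proves (17) in the first case.

Now suppose $L=R/4+1$. With $t=R^{-12}$, Lemma 4 allows

$$\Gamma=2R/N+R\,\mathbf 1\{\beta(Q_1)>t\}.$$

Put $\mu=R^{-40}$ and $x=tN/r$. For $x\ge1$, Chernoff's inequality bounds the probability of this event by $(e\mu/t)^x\le(e\mu/t)x^{-2}$, because $e\mu/t\le e^{-2}$. For $x<1$, Markov's inequality gives the same final bound. That bound equals $eR^{-4}(r/N)^2$. Hence $\|\Gamma\|_{\rm fut}\le(2R+r)/N$, proving (17).

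**Returning to true prognosis.** Let $\rho=f_*-\psi\circ u$, so $|\rho|\le R$. Let $Q_0$ consist of the non-retained bins and all points with $h|\rho|>1$. Put $\rho'=\rho\mathbf 1_{Q_0^c}$. Lemma 3 gives

$$h^2\mathbb E_P\rho'^2\le Kd/n,\qquad CP(Q_0)\le KR^{36}/k.$$

Each slot is used at most once. As in equation (5) of the source paper, every assignment therefore satisfies

$$\|z(\rho,J)\|_*\le\Xi:=\Big\{\frac2N\sum_{i\in\mathcal T}\rho'(X_i)^2+\frac{2r}N\sum_{j\in\mathcal C}\rho'(X_j)^2\Big\}^{1/2}+R^7\beta(Q_0).$$

By (16) and (6),

$$h\|\Xi\|_{\rm fut}\le\frac K{\sqrt k}+\frac{KR^{50}}k+\frac rN\le\frac K{\sqrt k}+\frac rN.$$

The triangle inequality, applied to both the bias and $w_*$, gives

$$|b(f_*,J)|\le w_*(f_*)+\Gamma+2\Xi\le w_2(f_*)+\Gamma+2\Xi.$$

Multiply by $sh$ and apply Minkowski's inequality. Since $sh\|w_2(f_*)\|_{\rm fut}=\sqrt{A_r}$, equation (1) proves Theorem 2. The event in Lemma 3 does not depend on the future design. ∎

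**Proof of Corollary 1.** Theorem 1(a) gives $\mathcal E\ge(B-2\ell(8Ck))_+$.

(a) Inequality (4) implies $\ell(t\nu)-\ell(\nu)\le K\log t$ for $t\ge1$. Combine this with the lower bound and with Theorem 2 at $h=1$.

(b) The derivative of $F^{-1}(1-1/\nu)$ with respect to $\log\nu$ is the reciprocal hazard. The Gumbel and logistic hazards are at most 1. The Gaussian hazard at $x\ge0$ is at most $1+x$. In all three cases, $d\ell/d\log\nu\ge1/(1+\ell)$, so

$$(1+\ell(t\nu))^2\ge(1+\ell(\nu))^2+2\log t.$$

If $8Ck\le k_*/3$, this gives $B/2-\ell(8Ck)\ge2/(2+B)\ge1/B$, proving the first claim. It also gives $2\ell(e^{10}k_*)\ge B+11/B$. Theorem 2 with $h=1/B$ then yields $\mathcal E\le K/\sqrt k$ for $k\ge B^Kk_*$, after enlarging $K$. All three laws have finite Fisher information, so Theorem 1(d) supplies the matching lower bound.

(c) Here $\ell(\nu)\uparrow W$. Let $n\to\infty$ in both bounds, and then let $h\downarrow0$. ∎
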